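\documentclass[11pt,a4paper]{amsart}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cQ}{\mathcal Q_*}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Sh}{Sh}
\DeclareMathOperator{\dv}{div}

\title[Hausdorff asymmetry below total curvature $8\pi$]{A sharp quantitative isoperimetric inequality in $\R^3$ for the Hausdorff asymmetry below total curvature $8\pi$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask how much convexity is needed for the isoperimetric deficit $\delta$ to control the Hausdorff asymmetry $\lambda_*$ in $\R^3$. We prove that it suffices for the total absolute curvature $T$ of the boundary to stay below $8\pi$, and that
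$\lambda_*^2\le(1+o(1))\,\delta\,\bigl(\log\frac1\delta+\frac{4\pi}{8\pi-T}\bigr)$ as $\delta/(8\pi-T)^2\to0$.
The threshold, both coefficients and the order of the smallness condition are optimal. In dimension $n\ge4$ no such relaxation of convexity is possible.
\end{abstract}

\maketitle

\section{Introduction}

Let $B$ be the unit ball of $\R^n$ and let $E$ be a bounded set with $|E|=|B|$. By the isoperimetric inequality, the deficit
\[
 \delta(E):=\frac{P(E)-P(B)}{P(B)}
\]
is nonnegative and vanishes only on balls. A strong form of stability would be a bound, in terms of $\delta(E)$, for the Hausdorff asymmetry
\[
 \lambda_*(E):=\inf_{y\in\R^n}d_H(E,B+y).
\]
For plane Jordan domains such a bound goes back to Bonnesen~\cite{Bo}. For $n\ge3$ it is false, since a long thin hair has almost no area. For general sets the deficit controls integral quantities, such as the Fraenkel asymmetry (Fusco, Maggi and Pratelli~\cite{FMP}) and the oscillation of the normal (Fusco and Julin~\cite{FJ}).

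Several hypotheses are known to exclude hairs. Fuglede~\cite{Fu} treated convex and nearly spherical sets. In $\R^3$ his estimate reads
\begin{equation}\label{eq:fuglede}
 \lambda_*(E)^2\le C\,\delta(E)\log\frac1{\delta(E)}
\end{equation}
for small deficit. Estimates of this type were obtained under an interior cone condition by Fusco, Gelli and Pisante~\cite{FGP}, and for John domains by Rajala and Zhong~\cite{RZ}. Aubry and Grosjean~\cite{AG} proved that the boundary of any set with small deficit is close to a sphere once a part of small area is removed, and refined this under integral bounds on the mean curvature.

Recently Bove, Croce and Pisante~\cite{BCP} considered the ratio
\[
 \cQ(E):=\frac{\delta(E)\log\bigl(\delta(E)+\frac1{\delta(E)}\bigr)P(E)^3}{\lambda_*(E)^2},
\]
with the value $+\infty$ on balls. They showed that $\liminf\cQ\ge\frac{64}3\pi^3$ along convex bodies of $\R^3$ approaching the ball, and deduced that $\cQ$ has a convex minimizer. A central step of their proof uses convexity to spread an extremal value of the radial function over a disk of radius comparable to $\lambda_*$. Any conical point of fixed opening has the same effect. This suggests that a definite amount of negative curvature can be tolerated, and our purpose is to determine how much.

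Let $\cS$ be the class of bounded open sets $E\subset\R^3$ with $C^2$ boundary and $|E|=4\pi/3$. Denoting by $K$ the Gauss curvature, we set
\[
 T(E):=\int_{\partial E}|K|\,d\cH^2,
 \qquad
 \eta(E):=8\pi-T(E).
\]
One always has $T(E)\ge4\pi$, with equality exactly for convex sets (Chern and Lashof~\cite{CL}). A bound $T\le\tau$ with $\tau>4\pi$ allows arbitrarily thin fins, so it implies no uniform cone or John condition. Our main result, Theorem~\ref{thm:main}, is that for $T(E)<8\pi$
\begin{equation}\label{eq:intro}
 \lambda_*(E)^2\le(1+o(1))\,\delta(E)\left(\log\frac1{\delta(E)}+\frac{4\pi}{8\pi-T(E)}\right)
 \qquad\text{as }\frac{\delta(E)}{\eta(E)^2}\to0 .
\end{equation}

The two terms correspond to two shapes. The logarithm comes from a pair of antipodal bumps with logarithmic profile, which need almost no negative curvature. The second term comes from a single thin cone. A cone of half-angle $\beta$ and height $h$ standing on the ball gives
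\[
 \eta\approx4\pi\beta,\qquad \delta\approx\beta h^2/4,\qquad \lambda_*\approx h/2 .
\]
Placing the cone on one of the bumps gives asymptotic equality in \eqref{eq:intro}, whatever the ratio of the two terms. Once $\delta$ reaches a fixed multiple of $\eta^2$, hairs of arbitrary length become possible. In particular, \eqref{eq:fuglede} holds for small deficit in the class $\{T\le\tau\}$ if and only if $\tau<8\pi$.

The two theorems of \cite{BCP} therefore depend on convexity in different ways. The lower bound near the ball persists for every $\tau<8\pi$, with the larger constant $64\pi^3$, which is optimal when $\tau>4\pi$. The existence of a minimizer is lost for every $\tau>4\pi$. We also show that for $n\ge4$ Hausdorff stability fails as soon as the total curvature may exceed its convex value.

The main tool is a sharp lower bound for the area density of $\partial E$: at small scales it is at least $2-T(E)/4\pi$, up to an error $O(\sqrt\delta)$. Its proof starts from the count of critical points of height functions in \cite{CL}. This count provides a set of directions of measure at least $\eta$ in which the two-piece property of Banchoff~\cite{Ba} holds. We also use an auxiliary estimate of the type studied in \cite{AG}. Since we need its exact leading constant, we prove it in full.

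\section{Main results}

We first state the density bound and the auxiliary estimate, and build the extremal examples. We then prove \eqref{eq:intro} and draw its consequences for $\cQ$.

Throughout, $C$ and $c$ are positive absolute constants, $\sigma$ is the area measure of $S^2$, and $B_r(p)$ is an open ball, with $B_r:=B_r(0)$. For $E\in\cS$ we write $\Sigma:=\partial E$ and denote by $\nu$ the outer normal. For almost every $v\in S^2$ the height $x\mapsto x\cdot v$ is a Morse function on $\Sigma$. Its number $N(v)$ of critical points is even and at least $2$. The area formula for the Gauss map gives
\begin{equation}\label{eq:CL}
 \int_{S^2}N(v)\,d\sigma(v)=2T(E).
\end{equation}
Let $G=-G$ be the set of Morse directions with $N(v)=2$. Since $N\ge4$ almost everywhere outside $G$,
\begin{equation}\label{eq:G}
 \sigma(G)\ge\eta(E).
\end{equation}
In particular, if $T(E)<8\pi$, then $\Sigma$ is a single topological sphere.

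We denote by $\Sigma_{p,s}$ the connected component of $\Sigma\cap B_s(p)$ containing $p$. The following bound is proved in Section~\ref{sec:density}.

\begin{theorem}\label{thm:density}
Let $E\in\cS$ with $T(E)<8\pi$. Then, for every $p\in\Sigma$ and $s>0$,
\[
 \cH^2(\Sigma_{p,s})\ge\frac{s^2}4\Bigl(\eta(E)-C\sqrt{\delta(E)}-Cs^2\Bigr).
\]
\end{theorem}

The auxiliary estimate, proved in Section~\ref{sec:shell}, involves no curvature. It concerns the shells
\[
 \Sh(y,\Lambda):=\{x\in\R^3:\ 1-\Lambda\le|x-y|\le1+\Lambda\}.
\]

\begin{proposition}\label{prop:shell}
There are $\delta_0,C_0>0$ such that the following holds. If $E\subset\R^3$ has finite perimeter, $|E|=4\pi/3$ and $\delta(E)<\delta\le\delta_0$, then for some $y\in\R^3$
\[
 P\bigl(E;\R^3\setminus\Sh(y,\Lambda)\bigr)\le C_0\delta,
 \qquad
 \Lambda:=\sqrt{\delta\log(1/\delta)}+C_0\sqrt\delta .
\]
\end{proposition}

The next examples show what one can hope to prove.

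\begin{proposition}\label{prop:examples}
\emph{(i)} For every $\kappa\ge0$ there is a sequence in $\cS$ along which $\eta>0$, $\delta/\eta^2\to0$, $\lambda_*\to0$ and
\[
 \frac{4\pi/\eta}{\log(1/\delta)}\to\kappa,
 \qquad
 \lambda_*^2\ge(1-o(1))\,\delta\Bigl(\log\frac1\delta+\frac{4\pi}\eta\Bigr).
\]
For $\kappa=0$ it can be chosen with $T\to4\pi$.

\emph{(ii)} For every $\eta_0\in[0,4\pi)$ there is a sequence in $\cS$ along which
\[
 T\le8\pi-\eta_0,\qquad
 \limsup\delta\le\frac{\eta_0^2}{48\pi(4\pi-\eta_0)},\qquad
 \lambda_*\to+\infty .
\]
\end{proposition}

\begin{proof}
We use solids of revolution about the $e_3$-axis, dilated at the end to volume $4\pi/3$. For such a solid, $T$ is $2\pi$ times the total variation of $\nu\cdot e_3$ along a meridian. Corners are rounded off at a negligible scale, with the normal turning monotonically. Note also that $\lambda_*(E)\ge\frac12\diam E-1$.

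(i) Let $a\to0^+$, $L:=2\log(1/a)$ and $f:=2a/L$. With $\theta$ the polar angle, consider the set with radial function $1+u$, where
\[
 u:=f\log\frac1{g},\qquad g:=\sqrt{a^2+\sin^2\theta}.
\]
Then $|u|\le a$, with $u=a$ at both poles, and $|u'|\le Cf/g\le C/L$. Moreover
\[
 \int_{S^2}u^2\,d\sigma=O(f^2),
 \qquad
 \int_{S^2}|\nabla u|^2\,d\sigma=4\pi f^2\Bigl(\log\frac1a+O(1)\Bigr).
\]
The perimeter is $\int(1+u)^2+(\frac12+o(1))\int|\nabla u|^2$ and the volume is $\frac13\int(1+u)^3$. Hence the dilation factor is $1+O(f)$, and
\[
 \delta=(1+o(1))\frac{a^2}L,\qquad (1-o(1))a\le\lambda_*\le Ca .
\]
The normal makes the angle $\theta+b$ with $e_3$, where $b=-\arctan\frac{u'}{1+u}$ satisfies $|b|\le Cf/g$ and $|b'|\le Cf/g^2$. Therefore
\[
 \frac T{2\pi}\le\int_0^\pi(\sin\theta+|b|)(1+|b'|)\,d\theta
 \le2+CfL+C\frac{f^2}{a^2}=2+O(L^{-2}).
\]
Since $\log(1/\delta)=(1+o(1))L$, this settles the case $\kappa=0$.

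For $\kappa>0$, put $h:=2\kappa a$ and $\beta:=1/(\kappa L)$. Attach at the north pole a cone with apex $(1+a+h)e_3$ and half-angle $\beta$. It meets the surface at $\theta=O(a/L)$, and in that range $|\theta+b|=O(L^{-2})$. Thus $\nu\cdot e_3$ first drops from $1$ to $\sin\beta$ and then returns to $1-O(L^{-4})$, so that
\[
 T=8\pi-4\pi\sin\beta+O(L^{-2}),\qquad \frac{4\pi}\eta=(1+o(1))\kappa L .
\]
The cone adds area $(1+o(1))\pi\beta h^2$ and volume $O(a^3)$. Consequently
\[
 \delta=(1+o(1))(1+\kappa)\frac{a^2}L,\qquad \lambda_*\ge(1-o(1))(1+\kappa)a,
\]
which gives (i).

(ii) Let $h:=\eta_0/(4\pi-\eta_0)$, and let $F$ be the convex hull of $B$ and $(1+h)e_3$. Then $P(F)=3|F|$ and $|F|/|B|=1+\frac{h^2}{4(1+h)}$. After dilation, the deficit of $F$ is
\[
 \Bigl(\frac{|F|}{|B|}\Bigr)^{1/3}-1\le\frac{h^2}{12(1+h)}=\frac{\eta_0^2}{48\pi(4\pi-\eta_0)} .
\]
Attach at the top of $F$ a cylindrical hair of length $j$ and radius $j^{-2}$, with a rounded end. Along a meridian, $\nu\cdot e_3$ decreases from $1$ to $0$, increases to at most $1/(1+h)$, and decreases to $-1$. Hence $T\le4\pi+4\pi/(1+h)=8\pi-\eta_0$. As $j\to\infty$, the added area and volume tend to zero and the diameter diverges.
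\end{proof}

We shall use twice the fact that a small curve cuts off only a small part of $\Sigma$.

\begin{lemma}\label{lem:cut}
Let $E\in\cS$ with $T(E)<8\pi$, and let $\gamma\subset\Sigma$ be a $C^1$ Jordan curve spanned in $\R^3$ by a Lipschitz disk of area $A$. Then one of the two components of $\Sigma\setminus\gamma$ has area at most $12\pi\delta(E)+5A$.
\end{lemma}

\begin{proof}
Let $U_1,U_2$ be the components and put $a_i:=(\cH^2(U_i)+A)/4\pi$, with $a_1\le a_2$. Close up $U_1$ and $U_2$ with oppositely oriented copies of the disk. The winding numbers $f_1,f_2$ of the two closed surfaces are compactly supported, integer-valued $BV$ functions, with $f_1+f_2=\chi_E$ and $|Df_i|(\R^3)\le4\pi a_i$. The sharp Sobolev inequality gives
\[
 \int|f_i|\le\int|f_i|^{3/2}\le\frac{4\pi}3a_i^{3/2}.
\]
Hence $1\le\sqrt{a_2}\,(a_1+a_2)$. Now $a_1+a_2=1+\vartheta$, where $\vartheta:=\delta(E)+A/2\pi$. It follows that $a_2\ge(1+\vartheta)^{-2}\ge1-2\vartheta$, and so $a_1\le3\vartheta$.
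\end{proof}

We can now prove the main inequality.

\begin{theorem}\label{thm:main}
For every $\eps>0$ there is $c_\eps>0$ such that every $E\in\cS$ with $T(E)<8\pi$ and $0<\delta(E)\le c_\eps(8\pi-T(E))^2$ satisfies
\[
 \lambda_*(E)^2\le(1+\eps)\,\delta(E)\left(\log\frac1{\delta(E)}+\frac{4\pi}{8\pi-T(E)}\right).
\]
\end{theorem}

By Proposition~\ref{prop:examples}(i), neither coefficient in the bracket can be lowered. By part (ii), the square in the smallness condition cannot be replaced by a lower power.

\begin{proof}
Take a sequence of sets with $\eta>0$ and $0<\delta/\eta^2\to0$. We omit its index and put $L:=\log(1/\delta)$. It is enough to show that $\lambda_*^2\le(1+o(1))\delta(L+4\pi/\eta)$ along a subsequence. Since $\sqrt\delta+\delta/\eta=o(\eta)$, Theorem~\ref{thm:density} gives, uniformly in $p\in\Sigma$,
\begin{equation}\label{eq:dens}
 \cH^2(\Sigma_{p,r})\ge(1-o(1))\frac{\eta r^2}4
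 \qquad\text{whenever }r=O\bigl(\sqrt{\delta/\eta}\bigr).
\end{equation}
Let $M:=3C_0+5\pi$ and
\[
 s:=\sup\bigl\{r>0:\ \cH^2(\Sigma\cap B_r(p))\le M\delta\ \text{for some }p\in\Sigma\bigr\}.
\]
By \eqref{eq:dens}, $s=O(\sqrt{\delta/\eta})=o(1)$.

Call a shell $\Sh(y,\Lambda)$ with $\Lambda=o(1)$ \emph{admissible} if the part of $\Sigma$ outside it has area at most $M\delta$. For such a shell we have
\begin{equation}\label{eq:adm}
 \Sigma\subset\Sh(y,\Lambda+s),
 \qquad
 \sup_{x\in B+y}\operatorname{dist}(x,E)\le\Lambda+C\sqrt\delta .
\end{equation}
The inclusion follows from the definition of $s$. It implies $E\subset B_{1+o(1)}(y)$, so $E$ fills most of $B_{1-\Lambda}(y)$. The relative isoperimetric inequality then gives $|B_{1-\Lambda}(y)\setminus E|\le C\delta^{3/2}$, which yields the second assertion.

Fix $\eps\in(0,1/4)$. If $s=O(\sqrt\delta)$, we apply Proposition~\ref{prop:shell} with the parameter $(1+\eps)\delta$. By \eqref{eq:adm} we get $\lambda_*^2\le(1+\eps+o(1))\delta L$, which suffices. We may therefore assume that $s/\sqrt\delta\to\infty$.

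\smallskip
\emph{Step 1: the spike and the shell share the deficit.}
Choose $p\in\Sigma$ with $\cH^2(\Sigma\cap B_{(1-\eps)s}(p))\le M\delta$. By the coarea formula and Sard's theorem, for some $r\in((1-2\eps)s,(1-\eps)s)$ the sphere $\partial B_r(p)$ meets $\Sigma$ transversally, in curves of total length at most $2M\delta/(\eps s)=o(\sqrt\delta)$. By the isoperimetric inequality on this sphere, either $\partial B_r(p)\cap E$ or $\partial B_r(p)\setminus E$ has area $o(\delta)$. Put $\widetilde E:=E\setminus B_r(p)$ in the first case and $\widetilde E:=E\cup B_r(p)$ in the second. With $\alpha:=\cH^2(\Sigma\cap B_r(p))$, we have
\[
 P(\widetilde E)=P(E)-\alpha+o(\delta),
 \qquad
 |E\Delta\widetilde E|\le C\,P(E\Delta\widetilde E)^{3/2}\le C\delta^{3/2}.
\]
After a dilation by $1+O(\delta^{3/2})$, the set $\widetilde E$ has volume $4\pi/3$ and deficit $\delta-\alpha/4\pi+o(\delta)$. This deficit is nonnegative, so eventually $\alpha\le5\pi\delta$ and
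\[
 \delta':=(1+\eps)\delta-\frac\alpha{4\pi}\in\Bigl[\frac{\eps\delta}2,2\delta\Bigr].
\]
Apply Proposition~\ref{prop:shell} with the parameter $\delta'$ and undo the dilation. We obtain a shell $\Sh(y,\Lambda)$, with $\Lambda^2=(1+o(1))\delta'L$, outside which $\widetilde E$ has perimeter at most $3C_0\delta$. This shell is admissible for $E$, by the choice of $M$. Bounding $\alpha$ from below by \eqref{eq:dens}, we find
\begin{equation}\label{eq:budget}
 \frac{\Lambda^2}L+(1-2\eps)^2\,\frac{\eta s^2}{16\pi}\le(1+\eps+o(1))\,\delta .
\end{equation}
We translate so that $y=0$.

\smallskip
\emph{Step 2: there is at most one long spike.}
We claim that
\[
 Z:=\{x\in\Sigma:\ |x|\ge1+\Lambda+\eps s\}
\]
eventually has diameter at most $\eps$. Otherwise, along a subsequence, there are $p_1,p_2\in Z$ with $|p_1-p_2|>\eps$. The balls $B_{\eps s}(p_i)$ miss the shell. As in Step~1, there are $r_i\in(\eps s/2,\eps s)$ such that $\Sigma\cap\partial B_{r_i}(p_i)$ is a finite union of disjoint $C^1$ Jordan curves of total length $o(\sqrt\delta)$. This union separates $p_1$ from $p_2$ in $\Sigma$. Since $\Sigma$ is a sphere, one of the curves, say $\gamma_i$, already does so.

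The cone over $\gamma_i$ from one of its points has area $o(\delta)$. By Lemma~\ref{lem:cut}, a component $U_i$ of $\Sigma\setminus\gamma_i$ has area at most $13\pi\delta$. If $q\in U_i$ and $d\le\operatorname{dist}(q,\gamma_i)$, then $\Sigma_{q,d}\subset U_i$. Hence, by \eqref{eq:dens}, $U_i$ lies within distance $C\sqrt{\delta/\eta}=o(1)$ of $\gamma_i$. It follows that $U_i$ is the component containing $p_i$, that $\diam U_i\to0$, and that $U_1\cap U_2=\emptyset$.

Now $\diam\gamma_i=o(r_i)$. So, for all $v$ outside a set of measure $o(1)$, the number $p_i\cdot v$ lies outside the interval $\{x\cdot v:x\in\gamma_i\}$. For these $v$ the height function has a local extremum in $U_i$. By \eqref{eq:adm}, its global maximum and minimum are attained within distance $o(1)$ of $v$ and $-v$. They lie outside $U_1\cup U_2$, except for another set of directions of measure $o(1)$. A Morse function on a sphere with four local extrema has at least two saddles. Thus $N(v)\ge6$ outside a set of measure $o(1)$, and \eqref{eq:CL} gives $T\ge12\pi-o(1)$. This contradiction proves the claim.

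\smallskip
\emph{Step 3: recentering.}
By Step~2 there is $e\in S^2$ with $\bigl|x/|x|-e\bigr|\le\eps$ for all $x\in Z$. For $x\in Z$ we then have $|x-se/2|\le|x|-s/2+\eps s/2$. For $x\in\Sigma\setminus Z$ we use $|x-se/2|\le|x|+s/2$. In both cases
\[
 |x-se/2|\le1+\Lambda+(1+2\eps)\frac s2 .
\]
Together with \eqref{eq:adm} and $\sqrt\delta=o(s)$, this gives
\[
 \lambda_*\le d_H(E,B+se/2)\le\Lambda+(1+2\eps)\frac s2 .
\]
By the Cauchy--Schwarz inequality and \eqref{eq:budget},
\[
\begin{aligned}
 \lambda_*^2
 &\le\Bigl(L+\frac{4\pi}\eta\Bigr)\Bigl(\frac{\Lambda^2}L+(1+2\eps)^2\frac{\eta s^2}{16\pi}\Bigr)\\
 &\le\Bigl(\frac{1+2\eps}{1-2\eps}\Bigr)^2(1+\eps+o(1))\,\delta\Bigl(L+\frac{4\pi}\eta\Bigr).
\end{aligned}
\]
Since $\eps$ is arbitrary, the theorem follows.
\end{proof}

\begin{corollary}\label{cor:Q}
For $\tau>4\pi$, let $\cS_\tau:=\{E\in\cS:\ T(E)\le\tau\}$. Then
\[
 \min\Bigl\{\liminf_{j\to\infty}\cQ(E_j):\ E_j\in\cS_\tau,\ \lambda_*(E_j)\to0\Bigr\}
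 =\begin{cases}64\pi^3&\text{if }\tau<8\pi,\\ 0&\text{if }\tau\ge8\pi.\end{cases}
\]
Moreover $\inf_{\cS_\tau}\cQ=0$, and this infimum is not attained.
\end{corollary}

\begin{proof}
If $\lambda_*\to0$ and $\cQ$ is bounded, then $\delta\to0$. For $\tau<8\pi$, Theorem~\ref{thm:main} gives $\liminf\cQ\ge(4\pi)^3$. Equality holds along the sequence of Proposition~\ref{prop:examples}(i) with $\kappa=0$. For $\tau\ge8\pi$, attach to the ball a hair of length $1/j$ and radius $j^{-4}$, as in the proof of part (ii). Then $\lambda_*$ is comparable to $1/j$, while $\delta\le Cj^{-5}$. The last assertion follows from part (ii), because $\cQ>0$.
\end{proof}

\begin{remark}
By smooth convex approximation, Theorem~\ref{thm:main} holds for all convex bodies, with $T=4\pi$. So the constant $\frac{64}3\pi^3$ of \cite[Theorem~1]{BCP} can be replaced by $64\pi^3$. We do not assert that this value is optimal among convex bodies.
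\end{remark}

We close this section by showing that nothing similar holds in higher dimensions. In $\R^n$, let $T$ be the integral of the absolute value of the Gauss--Kronecker curvature. It equals $\cH^{n-1}(S^{n-1})$ on convex sets.

\begin{proposition}\label{prop:higher}
Let $n\ge4$ and $\tau>\cH^{n-1}(S^{n-1})$. There are bounded $C^2$ domains $E_j\subset\R^n$ with $|E_j|=|B|$, $T(E_j)\le\tau$, $\delta(E_j)\to0$ and $\liminf\lambda_*(E_j)>0$.
\end{proposition}

\begin{proof}
We attach a shallow two-dimensional fin to the ball. Fix a smooth function $k\ge0$ on the circle, not identically zero, supported in an arc of length $\alpha$ and with $|k+k''|\le1/2$. For $0<\eps<1/2$ and $0\le r<1$ set
\[
 H(r,\varphi):=\sqrt{1-r^2}+\bigl(1-r^2/\eps^2\bigr)_+^4\,k(\varphi).
\]
Since $H+H_{\varphi\varphi}>0$, the function $H(r,\cdot)$ is the support function of a smooth open convex set $\Omega_r\subset\R^2$. The domain
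\[
 E^\eps:=\{(y,z)\in\R^2\times\R^{n-2}:\ |z|<1,\ y\in\Omega_{|z|}\}
\]
is of class $C^2$ and agrees with $B$ where $|z|\ge\eps$.

At the boundary point with parameters $(\varphi,z)$, the outer normal is a positive multiple of $(\cos\varphi,\sin\varphi,-H_r\,z/|z|)$, and $-H_r>0$ for $r>0$. A generic value of the normal thus determines $\varphi$, $z/|z|$ and the value of $H_r(r,\varphi)$. If $k(\varphi)=0$, this leaves exactly one value of $r$. In general it leaves at most one value in $(\eps,1)$ and at most $16$ in $(0,\eps]$, because squaring leads to a nontrivial polynomial equation of degree at most $16$. By the area formula,
\[
 T(E^\eps)\le\Bigl(1+\frac{16\alpha}{2\pi}\Bigr)\cH^{n-1}(S^{n-1}),
\]
which is at most $\tau$ if $\alpha$ is small.

For $|z|<\eps$ we have $|H_r|\le C/\eps$, so this part of the boundary has measure $O(\eps^{n-3})$. Hence $P(E^\eps)\to P(B)$ and $|E^\eps|\to|B|$ as $\eps\to0$, while $\diam E^\eps\ge2+\max k$. It remains to normalize the volume.
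\end{proof}

\section{Proof of the density lower bound}
\label{sec:density}

The idea is that a plane through $p$ with normal in $G$ cuts $\Sigma$ in a single curve. If this curve is large, it meets every small sphere centered at $p$ twice, and Crofton's formula applies. The work lies in showing that the curve is small only for few directions.

We write $r=|x|$ and $\omega=x/|x|$. By the theorem of Fusco and Julin~\cite{FJ}, every $E\in\cS$ can be translated so that
\begin{equation}\label{eq:FJ}
 \cE:=\int_\Sigma(1-\nu\cdot\omega)\,d\cH^2=\frac12\int_\Sigma|\nu-\omega|^2\,d\cH^2\le C\delta(E).
\end{equation}
We keep this normalization for the rest of the paper. Since $\dv\omega=2/r$ and $|E|=|B|$, the divergence theorem gives
\begin{equation}\label{eq:bulk}
 \cE=4\pi\delta(E)+2\int_{E\Delta B}\Bigl|1-\frac1r\Bigr|\,dx .
\end{equation}

In this section $T(E)<8\pi$. For $v\in G$ put
\[
 D(t):=\Sigma\cap\{x\cdot v>t\},\qquad
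 \Gamma(t):=\Sigma\cap\{x\cdot v=t\},\qquad
 S(t):=E\cap\{x\cdot v=t\}.
\]
Let $t$ lie strictly between the extreme values of the height. The parts of $\Sigma$ above and below the level $t$ are connected, since each of their components contains a local extremum. As $\Sigma$ is a sphere, $\Gamma(t)$ is a single Jordan curve, and $S(t)$ is the plane region it encloses.

The first lemma finds, in each direction of $G$, a cap which behaves like a spherical cap of area $m$. The cap may still carry long hairs.

\begin{lemma}\label{lem:cap}
There is $m_0>0$ with the following property. Let $0<m\le m_0$ and $\cE\le m^2$. For every $v\in G$ there is a level $t_v$ such that $D_v:=D(t_v)$ and $\Gamma_v:=\Gamma(t_v)$ satisfy
\[
 \frac m5\le\cH^2(D_v)\le Cm,\qquad
 \int_{D_v}|\nu-v|^2\,d\cH^2\le18m^2,\qquad
 |\omega-v|\le C\sqrt m\ \text{ on }\Gamma_v .
\]
\end{lemma}

\begin{proof}
Let $A(t)$ be the area of $S(t)$, let $\ell(t)$ be the length of $\Gamma(t)$, and let $W(t):=\int_t^\infty A$. By \eqref{eq:bulk}, $W(2)\le|E\setminus B_2|\le m^2$. Splitting at $r=1-m$ in \eqref{eq:bulk} also gives $|B\setminus E|\le Cm$, so $W(1/2)>2m^2$ if $m_0$ is small. Hence there are $t_2<t_1$ in $[1/2,2]$ with $W(t_2)=2m^2$ and $W(t_1)=m^2$.

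For $t\in[t_2,t_1]$, apply the divergence theorem to $\omega$ on $E\cap\{x\cdot v>t\}$, where $2/r\le4$. This gives
\begin{equation}\label{eq:capid}
 \bigl(\cH^2(D(t))-A(t)\bigr)+\int_{S(t)}(1-v\cdot\omega)\,d\cH^2\le\cE+4W(t)\le9m^2 .
\end{equation}
Both terms on the left are nonnegative. Indeed $\int_{D(t)}\nu\cdot v=A(t)$, and so
\begin{equation}\label{eq:tilt}
 \int_{D(t)}|\nu-v|^2\,d\cH^2=2\bigl(\cH^2(D(t))-A(t)\bigr)\le18m^2 .
\end{equation}
On the plane of $S(t)$ we have $1-v\cdot\omega\ge c\min\{|x-tv|^2,1\}$. The integral in \eqref{eq:capid} is therefore at least $c\min\{A(t)^2,A(t)\}$. It follows that $A(t)\le Cm$ and $\cH^2(D(t))\le Cm$. Since $\int_{t_2}^{t_1}A=m^2$, we get $t_1-t_2\ge cm$.

The tangential gradient of the height has length at most $|\nu-v|$. By the coarea formula and \eqref{eq:tilt},
\begin{equation}\label{eq:length}
 \int_t^\infty\ell\le\sqrt{18}\,m\,\cH^2(D(t))^{1/2}\le Cm^{3/2}
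 \qquad\text{for }t\in[t_2,t_1].
\end{equation}
We can thus choose $t_v\in[t_2,t_1]$ with $\ell(t_v)\le C\sqrt m$.

For $t>t_v$ we have $A(t)\le\cH^2(D_v)$ and $A(t)\le\ell(t)^2$, whence $A(t)\le\cH^2(D_v)^{1/2}\ell(t)$. Integrating and using \eqref{eq:length}, we obtain
\[
 m^2\le W(t_v)\le\sqrt{18}\,m\,\cH^2(D_v).
\]
So $\cH^2(D_v)\ge m/5$, and $A(t_v)\ge m/6$ by \eqref{eq:capid}. Again by \eqref{eq:capid}, some point of $S(t_v)$ satisfies $1-v\cdot\omega\le54m$. The whole curve $\Gamma_v$ lies within distance $\ell(t_v)$ of this point, which gives the last assertion.
\end{proof}

The second lemma shows that a hair cannot belong to the caps of two distant directions.

\begin{lemma}\label{lem:disjoint}
In the setting of Lemma~\ref{lem:cap}, with $m_0$ small enough, if $v,v'\in G$ and $D_v\cap D_{v'}\ne\emptyset$, then $|v-v'|\le C\sqrt m$.
\end{lemma}

\begin{proof}
If $\Gamma_v$ meets $\Gamma_{v'}$, the conclusion follows from the last assertion of Lemma~\ref{lem:cap}. Suppose that the two curves are disjoint. Being connected, each of them is either contained in the other cap or disjoint from it. If $\Gamma_v\subset D_{v'}$ and $\Gamma_{v'}\subset D_v$, then $D_v\cup D_{v'}$ is open and closed in $\Sigma$. It then equals $\Sigma$, which is impossible because its area is at most $Cm$.

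We may therefore assume that $\Gamma_{v'}\cap D_v=\emptyset$. The connected set $D_v$ meets $D_{v'}$ and misses its boundary, so $D_v\subset D_{v'}$. Consequently
\[
 \frac m5\,|v-v'|^2\le2\int_{D_v}|\nu-v|^2\,d\cH^2+2\int_{D_{v'}}|\nu-v'|^2\,d\cH^2\le72m^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:density}]
Put $m:=C_1(\sqrt{\delta(E)}+s^2)$, where $C_1\ge100$ is so large that \eqref{eq:FJ} gives $\cE\le m^2$. Since $\eta(E)\le4\pi$, the statement is trivial for $m>m_0$ if its constant $C$ is large. So let $m\le m_0$. By Lemma~\ref{lem:disjoint}, the directions $v\in G$ with $p\in D_v\cup D_{-v}$ lie in two spherical disks of radius $C\sqrt m$. Let $G'$ be the part of $G$ outside these disks. By \eqref{eq:G},
\[
 \sigma(G')\ge\eta(E)-Cm .
\]

Let $v\in G'$. The curve $\Gamma:=\Gamma(p\cdot v)$ passes through $p$, and has $D_v$ on one side and $D_{-v}$ on the other. If $A$ is the plane area it encloses, Lemma~\ref{lem:cut} and \eqref{eq:bulk} give $m/5\le3m^2+5A$. For small $m_0$ this yields $A\ge m/30>\pi s^2$, so $\Gamma$ leaves $B_s(p)$. Following $\Gamma$ from $p$ in both directions, we see that for every $\rho\in(0,s)$ the plane $p+v^\perp$ contains at least two points of
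\[
 \gamma_\rho:=\Sigma_{p,s}\cap\partial B_\rho(p).
\]
For almost every $\rho$, the set $\gamma_\rho$ is a finite union of $C^1$ curves. Crofton's formula on the sphere $\partial B_\rho(p)$ then gives
\[
 \cH^1(\gamma_\rho)=\frac\rho4\int_{S^2}\#\bigl(\gamma_\rho\cap(p+v^\perp)\bigr)\,d\sigma(v)\ge\frac\rho2\bigl(\eta(E)-Cm\bigr).
\]
By the coarea formula $\cH^2(\Sigma_{p,s})\ge\int_0^s\cH^1(\gamma_\rho)\,d\rho$, and the theorem follows.
\end{proof}

\section{Proof of the shell estimate}
\label{sec:shell}

It suffices to prove Proposition~\ref{prop:shell} for $E\in\cS$. Indeed, a set of finite perimeter and volume $4\pi/3$ is an $L^1$ limit of sets of $\cS$ with converging perimeters. The corresponding centers $y$ are bounded, and the perimeter is lower semicontinuous on open sets.

So let $E\in\cS$ satisfy \eqref{eq:FJ}, let $\delta(E)<\delta\le\delta_0$, and put $L:=\log(1/\delta)$. We shall test the perimeter against a perturbation of the field $\omega$. This is a dual form of Fuglede's expansion~\cite{Fu} which needs no bound on the slope; a different use of calibrations for the quantitative isoperimetric inequality is made by Hensel and Laux~\cite{HL}. We start with a truncation lemma of a standard kind.

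\begin{lemma}\label{lem:tails}
For $0<t\le1/4$ there are radii $\rho_-\in(1-2t,1-t)$ and $\rho_+\in(1+t,1+2t)$, with $\partial B_{\rho_\pm}$ transversal to $\Sigma$, such that $F_-:=B_{\rho_-}\setminus E$ and $F_+:=E\setminus B_{\rho_+}$ satisfy
\[
 P(F_\pm)\le C\delta/t^2,\qquad |F_\pm|\le C\delta^{3/2}/t^3 .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:bulk}, the set $(E\Delta B)\cap\{|r-1|>t\}$ has volume at most $C\delta/t$. We can thus choose the radii so that $a_\pm:=\cH^2((E\Delta B)\cap\partial B_{\rho_\pm})\le C\delta/t^2$. The divergence theorem on $F_\pm$ gives
\[
 \int_{\Sigma\cap B_{\rho_-}}\nu\cdot\omega\,d\cH^2\le a_-,
 \qquad
 \int_{\Sigma\setminus B_{\rho_+}}\nu\cdot\omega\,d\cH^2\le a_++2|F_+|\le a_++\frac{C\delta}t .
\]
The areas of these two parts of $\Sigma$ exceed the integrals by at most $\cE$. This bounds $P(F_\pm)$, and the isoperimetric inequality bounds $|F_\pm|$.
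\end{proof}

Let $\cG$ be the inverse of $-\Delta$ on functions of zero mean on $S^2$, extended by zero on constants. Explicitly,
\[
 \cG f(e)=\int_{S^2}\Bigl(\frac1{2\pi}\log\frac2{|\omega-e|}-\frac1{4\pi}\Bigr)f(\omega)\,d\sigma(\omega).
\]
From now on, integrals without a domain are taken over $S^2$. Set
\[
 \cF:=\{f:\ \|f\|_{L^1}\le1,\ \|f\|_{L^\infty}\le1/\delta\},
 \qquad
 \cF_0:=\Bigl\{f\in\cF:\ \int f\omega=0\Bigr\}.
\]
The vanishing of the first moments halves the largest possible logarithmic energy, as in Aubin's improvement~\cite{Au} of the Moser--Trudinger inequality.

\begin{lemma}\label{lem:green}
Every $f\in\cF_0$ satisfies
\[
 \int f\,\cG f\le\frac L{8\pi}+C,\qquad
 \|\cG f\|_{L^2}\le C,\qquad
 \|\nabla\cG f\|_{L^\infty}\le\frac C{\sqrt\delta}.
\]
\end{lemma}

\begin{proof}
The kernel is square integrable, which gives the second bound. Its gradient is at most $C/|\omega-e|$, and splitting at $|\omega-e|=\sqrt\delta$ gives the third.

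For the first bound, fix $e\in S^2$ and let $\mu(s)$ be the integral of $f^+$ over the disk $\{|\omega-e|<s\}$, whose area is $\pi s^2$. Then $\mu(s)\le\min\{1,\pi s^2/\delta\}$. For $s\le1$ we also have
\[
 0=\int f\,\omega\cdot e\ge\Bigl(1-\frac{s^2}2\Bigr)\mu(s)-\bigl(1-\mu(s)\bigr).
\]
Thus $\mu(s)\le\frac12+s^2$ for all $s$. Splitting again at $\sqrt\delta$, we find
\[
 \int f^+(\omega)\log\frac2{|\omega-e|}=\int_0^2\mu(s)\,\frac{ds}s\le\frac L4+C .
\]
The same holds for $f^-$. The logarithm is nonnegative, so the interaction between $f^+$ and $f^-$ can be dropped. Since $\int f^++\int f^-\le1$, the bound follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:shell}]
\emph{Step 1: most rays meet $\Sigma$ once.}
Lemma~\ref{lem:tails} with $t=1/4$ gives radii $R_-\in(\frac12,\frac34)$ and $R_+\in(\frac54,\frac32)$ such that
\begin{equation}\label{eq:far}
 \cH^2\bigl(\Sigma\setminus\{R_-<r<R_+\}\bigr)+\cH^2(\partial B_{R_-}\setminus E)\le C\delta .
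\end{equation}
Call $\omega\in S^2$ \emph{regular} if $R_-\omega\in E$ and the ray $\{r\omega:r\ge R_-\}$ meets $\Sigma$ only at points where $r<R_+$ and $\nu\cdot\omega>0$. Such a ray meets $\Sigma$ exactly once, at a radius $\rho(\omega)$. We have $\cH^2(\Sigma\cap\{\nu\cdot\omega\le0\})\le\cE$, and the radial projection is Lipschitz on $\{r\ge1/2\}$. Hence the irregular directions have measure at most $C\delta$.

\smallskip
\emph{Step 2: truncation.}
Apply Lemma~\ref{lem:tails} with $t:=\delta^{1/8}$, and put $E':=(E\cup B_{\rho_-})\cap B_{\rho_+}$. The divergence theorem for $x/\rho_-$ on $F_-$ gives $P(E\cup B_{\rho_-})\le P(E)+3|F_-|/\rho_-$. Intersecting with a ball does not increase the perimeter. Therefore
\begin{equation}\label{eq:trunc}
 P(E')\le4\pi(1+\delta)+C\delta^{9/8},\qquad \bigl||E'|-|B|\bigr|\le C\delta^{9/8}.
\end{equation}
Define
\[
 w(\omega):=\int_0^\infty(\chi_{E'}-\chi_B)(r\omega)\,r\,dr,
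 \qquad
 q(\omega):=\int_0^\infty(\chi_{E'}-\chi_B)(r\omega)\,r(r-1)\,dr .
\]
Then $|w|\le3t$, $0\le q\le Ct^2$ and $\int(w+q)=|E'|-|B|$. Since $E'\Delta B\subset E\Delta B$, identity \eqref{eq:bulk} gives $\int q\le C\delta$. In a regular direction $w=(\hat\rho^{\,2}-1)/2$, where $\hat\rho$ is $\rho(\omega)$ truncated to $[\rho_-,\rho_+]$, and $q=\frac12w^2(1+O(t))$. By Step~1 and \eqref{eq:trunc} we conclude that
\begin{equation}\label{eq:w}
 \int w^2\le C\delta,\qquad
 \Bigl|\int w\Bigr|\le C\delta,\qquad
 2\int w=-\int w^2+O(\delta^{9/8}).
\end{equation}

\smallskip
\emph{Step 3: the test field.}
Let $f\in\cF_0$, $b:=8\pi\sqrt{\delta/L}$ and $\psi:=\cG(bf+2w)$. Then $\psi\in W^{2,p}(S^2)$ for all $p<\infty$. By Lemma~\ref{lem:green}, \eqref{eq:w} and the bound $|w|\le3t$,
\begin{equation}\label{eq:psi}
 \|\nabla\psi\|_{L^\infty}^2\le C/L,\qquad \int|\nabla\psi|^2\le C\delta .
\end{equation}
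Put $a:=\sqrt{1-|\nabla\psi|^2}$. The field $a(\omega)\,\omega-\nabla\psi(\omega)$ has length one and divergence $(2a-\Delta\psi)/r$. The divergence theorem, applied first to smooth approximations of $\psi$, gives
\[
 P(E')\ge\int(2a-\Delta\psi)\Bigl(\frac12+w\Bigr)
 =4\pi+2\int w-\int(1-a)(1+2w)-\int w\Delta\psi .
\]
We have $1-a\le\frac12|\nabla\psi|^2(1+|\nabla\psi|^2)$. Using \eqref{eq:trunc}, \eqref{eq:w} and \eqref{eq:psi}, we obtain
\[
 4\pi\delta+\frac{C\delta}L\ge-\int w\Delta\psi-\int w^2-\frac12\int|\nabla\psi|^2 .
\]
Let $\bar w=O(\delta)$ be the mean of $w$ and let $w_0:=w-\bar w$. The right-hand side equals
\[
 b\int w_0f-\frac{b^2}2\int f\,\cG f-2b\int w\,\cG f
 +\Bigl(\int w_0^2-2\int w_0\,\cG w_0\Bigr)-4\pi\bar w^2 .
\]
The bracket is nonnegative, because the first positive eigenvalue of $-\Delta$ is $2$. Moreover $|\int w\,\cG f|\le C\sqrt\delta$. Dividing by $b$ and using Lemma~\ref{lem:green}, we arrive at
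\begin{equation}\label{eq:dual}
 \int wf\le\frac{4\pi\delta}b+\frac{bL}{16\pi}+C\sqrt\delta
 =\sqrt{\delta L}+C\sqrt\delta=:\Lambda_1
 \qquad\text{for all }f\in\cF_0 .
\end{equation}

\smallskip
\emph{Step 4: the center.}
The formula $\|g\|:=\sup_{f\in\cF}\int gf$ defines an equivalent norm on $L^1(S^2)$, whose dual unit ball is $\cF$. By the Hahn--Banach theorem and \eqref{eq:dual}, there is $y\in\R^3$ with $\|w-y\cdot\omega\|\le\Lambda_1$. Thus the mean of $|w-y\cdot\omega|$ over any set of measure at least $\delta$ is at most $\Lambda_1$. In particular
\[
 \sigma\bigl(\{|w-y\cdot\omega|>\Lambda_1\}\bigr)<\delta .
\]
Taking the mean over $S^2$ and using \eqref{eq:w}, we also get $|y|\le C\Lambda_1$.

Let $Y\subset S^2$ consist of the irregular directions and of those where $|w-y\cdot\omega|>\Lambda_1$, so that $\sigma(Y)\le C\delta$. If $\omega\notin Y$, then $|w(\omega)|\le C\Lambda_1<t/2$ for small $\delta_0$. Hence $\hat\rho=\rho(\omega)$, and
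\[
 |\rho(\omega)\omega-y|=1+w(\omega)-y\cdot\omega+O(\Lambda_1^2).
\]
So $\rho(\omega)\omega\in\Sh(y,\Lambda)$ if $C_0$ is large.

In view of \eqref{eq:far}, it remains to bound the area of $\Sigma_Y:=\Sigma\cap\{R_-<r<R_+,\ \omega\in Y\}$. By the area formula for the radial projection,
\[
 \int_{\Sigma_Y}\nu\cdot\omega\,d\cH^2
 =\int_Y\ \sum_{r:\ r\omega\in\Sigma_Y}r^2\operatorname{sign}(\nu\cdot\omega)\,d\sigma(\omega).
\]
Along almost every ray the signs alternate, so the sum is at most $R_+^2$. Therefore $\cH^2(\Sigma_Y)\le\cE+R_+^2\,\sigma(Y)\le C\delta$.
\end{proof}

\end{document}
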